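# On inferring linear single-tree languages with unique terminal productions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear single-tree grammars in which the right hand side of each terminal production is one symbol, and no two terminal productions share this symbol. We give a short, self-contained proof of Mäkinen's theorem that the languages of these grammars are inferable from positive samples. By the pigeonhole principle, a sample with more words than there are terminal symbols is contained in only finitely many of the languages. The target is then found by counting words, and no parsing of the sample is needed.

*Keywords:* linear single-tree language, grammatical inference, positive samples, identification in the limit.

## 1 Introduction

A *linear single-tree grammar* (linear STG) [4] over a finite terminal alphabet $\Sigma$ has *terminating* productions $A \to w$ and *continuing* productions $A \to xBy$, with at most one continuing production for each nonterminal $A$. Here $B$ is a nonterminal and $w, x, y \in \Sigma^*$; both $x$ and $y$ may be empty. We call a linear STG *restricted* if

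- every terminating production has the form $A \to a$ with $a \in \Sigma$, and
- whenever $A \to a$ and $B \to a$ are productions, $A = B$.

The languages of these grammars are called *restricted LSTL's*. They form the class of Mäkinen's theorem [6, Theorem 1], which states that they are inferable from positive samples. The argument in [6] parses the sample into common prefixes and suffixes, builds productions from them, and merges nonterminals. It must therefore deal with samples that have several parses and with merges that may be wrong. We prove the same theorem without any of these steps. The only outside fact we use is that membership in a context-free language is decidable.

Our criterion is Gold's identification in the limit [3]. A *presentation* of a language $L$ is an infinite sequence $w_1, w_2, \ldots$ that lists exactly the words of $L$, in any order and possibly with repetitions. A class is *inferable from positive samples* if there is an algorithm that outputs a grammar on each input $w_1, \ldots, w_t$ and has the following property: on every presentation of a language $L$ in the class, its outputs are eventually one fixed grammar for $L$. We write $S$ for the start symbol, $lg(\alpha)$ for the length of $\alpha$, and $\Rightarrow^k$ for a derivation of $k$ steps.

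## 2 The inference algorithm

Angluin [1] showed that an indexed family of recursive languages is inferable from positive samples if each word belongs to only finitely many of its members. Lemma 1 below is a variant of this *finite thickness* property, with $|\Sigma|+1$ words in place of one. Seginer [7] found a similar property for two-letter rigid categorial grammars. Our passage from the lemma to an algorithm follows the known method of characteristic samples (see [2] and the survey [5]), and we prove it in full. Mäkinen's theorem can also be reduced to Shinohara's theorem on grammars with a bounded number of productions [8], but that leaves the work to a much more general result.

We take two ideas from [6]: all derivations follow a common path, and a repeated terminating symbol reveals a repeated nonterminal. The simplification is that we never have to locate the repetition in the sample. It is enough to know that one exists.

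Fix $\Sigma$. Let $Q \subseteq \Sigma^*$ be a finite set of more than $|\Sigma|$ words, and let $m$ be the length of its longest word. Let $G$ be any restricted linear STG over $\Sigma$ with $Q \subseteq L(G)$.

Since no nonterminal has two continuing productions, the sentential forms of $G$ that contain a nonterminal lie on a single finite or infinite chain

$$S = \alpha_0 \Rightarrow \alpha_1 \Rightarrow \alpha_2 \Rightarrow \cdots,$$

along which lengths never decrease. Each word of $L(G)$ is obtained from some $\alpha_i$ by replacing its nonterminal with one terminal symbol, and so has length $lg(\alpha_i)$.

Choose such a derivation for each word of $Q$. As $|Q| > |\Sigma|$, two different words receive the same terminal symbol in their last step. They must come from different members of the chain, say $\alpha_p$ and $\alpha_q$ with $p < q$. Since $G$ is restricted, $\alpha_p$ and $\alpha_q$ contain the same nonterminal $A$. Thus, for some $u, v, x, y \in \Sigma^*$,

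$$\alpha_p = uAv, \qquad A \Rightarrow^{q-p} xAy, \qquad \alpha_q = uxAyv, \qquad lg(\alpha_q) \le m.$$

Let $F$ be the set of terminal words derivable from $S$ in at most $p$ steps, and let $E$ be the set of terminal words derivable from $A$ in at most $q-p$ steps. Any longer derivation from $S$ begins with $S \Rightarrow^p uAv$, and any longer derivation from $A$ begins with $A \Rightarrow^{q-p} xAy$. Hence

$$L(G) = F \,\cup\, \{\, u x^n w y^n v \mid w \in E,\ n \ge 0 \,\}.$$

The words of $F$, and the words $uwv$ with $w \in E$, come from forms $\alpha_i$ with $i < q$. Therefore $u, v, x, y$ and all words of $E$ and $F$ have length at most $m$. This leaves only finitely many choices for $(u,v,x,y,E,F)$, and each choice determines $L(G)$. We have proved the following lemma.

**Lemma 1** *A finite set of more than $|\Sigma|$ words is contained in only finitely many restricted LSTL's over $\Sigma$.*

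Let $G_1, G_2, \ldots$ be a computable list of all restricted linear STG's over $\Sigma$, up to renaming of nonterminals. The algorithm chooses a grammar that fits the sample and generates as few short words as possible.

**Algorithm 1**

**Input:** Sample words $w_1, \ldots, w_t$.
**Output:** A restricted linear STG.

1. Among $G_1, \ldots, G_t$, keep the grammars that generate every word of $Q_t = \{w_1, \ldots, w_t\}$. If there are none, output $G_1$ and stop.
2. For each grammar kept, count the words of length at most $t$ in its language.
3. Output the first of the kept grammars with the smallest count.

Each step needs only finitely many membership tests.

Consider a presentation of a restricted LSTL $L$ over $\Sigma$, and let $G_e$ be the first grammar in the list that generates $L$. We claim that, for all sufficiently large $t$,

(a) every restricted LSTL over $\Sigma$ that contains $Q_t$ contains $L$, and

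(b) for each $i < e$, the languages $L(G_i)$ and $L$ differ on a word of length at most $t$.

If $L$ is finite, then (a) holds because eventually $Q_t = L$. If $L$ is infinite, then some $Q_s$ has more than $|\Sigma|$ words, and by Lemma 1 only finitely many restricted LSTL's over $\Sigma$ contain $Q_s$. Each of them that does not contain $L$ misses a word of $L$, and this word eventually appears in $Q_t$. This proves (a). Claim (b) holds because each of the finitely many languages $L(G_1), \ldots, L(G_{e-1})$ differs from $L$.

Now let $t \ge e$ be large enough for (a) and (b). Then $G_e$ is kept. By (a), every kept grammar $G_i$ satisfies $L(G_i) \supseteq L$, so its count is at least that of $G_e$. By (b), its count is strictly larger if $i < e$. Hence the output is $G_e$.

The alphabet need not be known in advance. At time $t$, run the algorithm with $\Sigma$ equal to the set of symbols occurring in $Q_t$. From some point on, this is the set of symbols occurring in $L$. Deleting the productions that contain other terminal symbols shows that $L$ is a restricted LSTL over this alphabet, so the argument above applies. This completes the proof of the theorem.

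**Theorem 1** (Mäkinen [6]) *The languages generated by restricted linear STG's are inferable from positive samples only. Moreover, every conjecture can be taken to be a restricted linear STG.*

As in [6], the theorem makes no claim about running time.

## 3 On a sample proposed by Mäkinen

For a grammar with $n$ nonterminals, the argument in [6] treats the words derivable in fewer than $n^2$ steps as a sample sufficient for a correct conjecture. This bound is not part of the theorem, and we have not used it. In fact, no algorithm can attain it for all restricted linear STG's. Consider the two grammars

$$G:\quad S \to aA, \quad A \to bA \mid c,$$

$$G':\quad S \to aA, \quad A \to Bc \mid c, \quad B \to b.$$

Both are restricted, with $n = 2$ and $n = 3$, respectively. For each of them, the words derivable in fewer than $n^2$ steps are exactly $ac$ and $abc$. However, $L(G) = ab^*c$ and $L(G') = \{ac, abc\}$, so no conjecture made on this sample is correct for both. The proof in Section 2 needs no such bound, since it only requires (a) and (b) to hold eventually.
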